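# Which Convex Combinations of Resolvents Can Be Iterated without a Common Minimizer?

Claude

*Autonomous unpublished manuscript*

**Abstract:** On complete CAT(1) spaces in which all distances are less than $\pi/2$, we determine the bracketings and constant weights for which Mann's iteration of a convex combination of resolvents is always asymptotically regular when no common minimizer is assumed. Only the midpoint of two resolvents has this property. For metric projections, exactly the combinations of two projections have it. On round spheres there are exactly two further forms, one with three projections and one with four. Every other combination of projections has an attracting periodic orbit for suitable polytopes in an arbitrarily small cap of $\mathbb S^4$.

**Keywords:** geodesic space; resolvent; convex combination; inconsistent feasibility problem; periodic orbit

## 1. Introduction

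In a geodesic space, a convex combination of several points is built from combinations of two, so one has to choose a bracketing as well as weights. Kasahara and Kimura [1] combined resolvents on a CAT(1) space in the form

$$U=\sigma^0R_{f_0}\oplus(1-\sigma^0)\bigl(\sigma^1R_{f_1}\oplus(1-\sigma^1)(\cdots R_{f_N})\bigr),\tag{1}$$

and showed that Mann's and Halpern's schemes find a common minimizer of $f_0,\dots,f_N$, provided that one exists. Their conclusion holds for all constant weights in $]0,1[$. We ask for which bracketings and weights the iteration still settles down when there is no common minimizer. For metric projections, this is the image recovery problem with inconsistent data.

In a Hilbert space, averaged projections converge weakly to a least squares solution whenever there is one; see Combettes [2] and the survey [3]. In a bounded complete CAT(0) space, every convex combination of resolvents is nonexpansive, and Mann's scheme is Δ-convergent by a theorem of Dhompongsa and Panyanak [4]. Sipoş [5] treated two mappings without a common fixed point in CAT(0) spaces and identified the limit for two projections. In these settings, every choice of bracketing and weights works. In positive curvature, the theorems of [1] assume a common fixed point, and so does the analysis of proximal splitting by Lauster and Luke [6].

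For *compositions* of three or more projections, negative results are known. Baillon, Combettes and Cominetti [7] showed that there is no variational principle, and Lytchak and Petrunin [8] showed that asymptotic regularity can fail in a CAT(0) space. Convex combinations, in contrast, are gradient methods in a Hilbert space for any number of sets.

We show that positive curvature destroys this structure, with a short list of exceptions. Write $x\#y$ for the midpoint of $x$ and $y$, and consider the following forms, where $\sigma\in\,]0,1[$:

- **(A)** $\sigma p_0\oplus(1-\sigma)p_1$;
- **(B)** $\sigma p_0\oplus(1-\sigma)(p_1\#p_2)$;
- **(C)** $(p_0\#p_1)\#(p_2\#p_3)$.

Suppose that all distances are less than $\pi/2$, and fix $\alpha\in[0,1[$. By Theorems 4–6, the sequence $x_{n+1}=\alpha x_n\oplus(1-\alpha)Ux_n$ satisfies $d(x_n,Ux_n)\to0$ for all data exactly in the following cases.

| Operators | Spaces | Combinations |
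|---|---|---|
| resolvents | complete CAT(1) spaces, or only convex subsets of spheres | $p_0\#p_1$ |
| projections | complete CAT(1) spaces | (A) |
| projections | convex subsets of spheres | (A), (B), (C) |

In these cases the sequence converges if the data are semialgebraic and lie on a finite-dimensional sphere (Theorem 1). In the remaining spherical cases there are examples in arbitrarily small caps for which no choice of Mann coefficients helps (Theorem 2). With suitable data on a larger sphere, the iteration even reproduces any given bi-Lipschitz self-map of a bounded subset of a Hilbert space (Theorem 3).

For two operators, our positive argument adapts the classical idea of alternating minimization; compare [2,5]. The main new points are the forms (B) and (C) and the completeness of the list. We also use three ideas from elsewhere: the Łojasiewicz argument for descent methods [9], the construction of cycles by convex interpolation [10,11], and the use of small loops to move across a nonintegrable distribution [12].

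## 2. Preliminaries

We refer to [13] for CAT(1) spaces. A complete CAT(1) space $X$ is called *admissible* if $d(x,y)<\pi/2$ for all $x,y\in X$. The point of the segment $[x,y]$ at distance $(1-\sigma)d(x,y)$ from $x$ is denoted by $\sigma x\oplus(1-\sigma)y$. In an admissible space, every function $d(\cdot,p)$ is convex.

An admissible space is *spherical* if it is a closed convex subset of the unit sphere of a real Hilbert space, with $d(x,y)=\arccos\langle x,y\rangle$. A *cap* is a closed ball of radius in $]0,\pi/4[$ in such a sphere, and a *polytope* is the spherical convex hull of a finite set.

Put $\chi(r)=\tan r\sin r=1/\cos r-\cos r$. Throughout, $f$ and $f_k$ denote proper lower semicontinuous convex functions from an admissible space $X$ to $]-\infty,+\infty]$. Kimura and Kohsaka [14] proved that the *resolvent*

$$R_fx=\operatorname*{argmin}_{y\in X}\{f(y)+\chi(d(y,x))\}$$

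is a well-defined single-valued mapping. The resolvent of the indicator function of a nonempty closed convex set $C$ is the metric projection $P_C$. If $X$ is compact, uniqueness of minimizers shows that $R_f$ is continuous, and that $P_Cx$ is jointly continuous in $x$ and in $C$ for the Hausdorff metric.

A *pattern* $W(p_0,\dots,p_N)$, where $N\ge1$, is an expression built from two-point convex combinations with weights in $]0,1[$, in which every variable occurs once. We identify patterns that differ by renaming the variables or by the rule $\sigma x\oplus(1-\sigma)y=(1-\sigma)y\oplus\sigma x$. On a sphere,

$$\sigma x\oplus(1-\sigma)y=\frac{\sin\sigma D}{\sin D}\,x+\frac{\sin(1-\sigma)D}{\sin D}\,y,\qquad D=d(x,y).$$

Hence, in a spherical space,

$$W(p_0,\dots,p_N)=\sum_kc_kp_k,\tag{2}$$

where the $c_k$ are positive smooth functions of the inner products $\langle p_i,p_j\rangle$.

Given $W$ and $f_0,\dots,f_N$, we always write

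$$Ux=W(R_{f_0}x,\dots,R_{f_N}x).$$

For $\{\alpha_n\}\subset[0,1]$, a *Mann sequence* satisfies $x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)Ux_n$, and a *Halpern sequence* with anchor $u$ satisfies $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)Ux_n$. A sequence is *asymptotically regular* if $d(x_n,Ux_n)\to0$.

We need the following special cases of two known results.

**Lemma 1** (Kimura–Satô [15])**.** *For points $x,y,p$ of an admissible space,*

$$2\cos d(x\#y,p)\cos\frac{d(x,y)}2\ge\cos d(x,p)+\cos d(y,p).$$

**Lemma 2** (Bolte–Daniilidis–Lewis [16, Theorem 3.1])**.** *Let $\Phi$ be a continuous subanalytic function on a polytope in a finite-dimensional sphere, of class $C^1$ near an interior point $z$. Then there are $\theta\in\,]0,1[$ and $K>0$ such that $|\Phi(x)-\Phi(z)|^\theta\le K\|\nabla\Phi(x)\|$ for all $x$ near $z$.*

## 3. Lemmas for Iterated Convex Combinations

We first construct a Lyapunov function in the following three situations:

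- **(S1)** $X$ is admissible and $W=p_0\#p_1$;
- **(S2)** $X$ is admissible, $W$ is of type (A), and the $f_k$ are indicator functions;
- **(S3)** $X$ is spherical, $W$ is of type (B) or (C), and the $f_k$ are indicator functions.

**Lemma 3.** *In each of (S1)–(S3), there is a function $\Phi\colon X\to\mathbb R$, bounded below, such that*

$$\Phi(\alpha x\oplus(1-\alpha)Ux)\le\Phi(x)-\frac{1-\alpha^2}2\,d(x,Ux)^2$$

*for all $x\in X$ and $\alpha\in[0,1]$.*

**Proof.** Call a function $G$ strongly convex if it always satisfies

$$G(\alpha x\oplus(1-\alpha)y)\le\alpha G(x)+(1-\alpha)G(y)-\tfrac12\alpha(1-\alpha)d(x,y)^2.$$

Let $\ell(r)=-\log\cos r$. Lemma 1, the inequality between the arithmetic and geometric means, and $\ell(r)\ge r^2/2$ give this inequality for $\ell(d(\cdot,p))$ and $\alpha=1/2$. By continuity, $\ell(d(\cdot,p))$ is strongly convex. So is $\frac12\chi(d(\cdot,p))$, because $\frac12\chi=\ell+(\sinh\ell-\ell)$ and $\sinh t-t$ is convex and increasing for $t\ge0$.

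Define a convex increasing function $g$ by $g(0)=0$ and

$$g'(r)=\tan\Bigl(\sigma\min\Bigl\{\frac r{1-\sigma},\frac\pi2\Bigr\}\Bigr).$$

For $\mathbf p=(p_k)\in\prod_k\operatorname{dom}f_k$ and $y\in X$, write $d_k=d(y,p_k)$ and put

$$G(y;\mathbf p)=\begin{cases}\frac14\bigl(f_0(p_0)+f_1(p_1)+\chi(d_0)+\chi(d_1)\bigr)&\text{in (S1)},\\ g(d_0)-\log\cos d_1&\text{in (S2)},\\ g(d_0)-\log(\cos d_1+\cos d_2)&\text{in (S3), type (B)},\\ -\log(\cos d_0+\cos d_1)-\log(\cos d_2+\cos d_3)&\text{in (S3), type (C)}.\end{cases}$$

For fixed $y$, this is minimized by $\mathbf p(y)=(R_{f_k}y)_k$. Put $\Phi(y)=G(y;\mathbf p(y))$.

On a sphere we have $\cos d(y,p)+\cos d(y,p')=\|p+p'\|\cos d(y,p\#p')$. Write the outermost operation of $W(\mathbf p)$ as $\sigma a\oplus(1-\sigma)b$, and let $D=d(a,b)$. Then, in all four cases,

$$G(y;\mathbf p)=g_0(d(y,a))+g_1(d(y,b))+\text{const},$$

where $(g_0,g_1)$ is $(\chi/4,\chi/4)$, $(g,\ell)$ or $(\ell,\ell)$, and $g_0'((1-\sigma)D)=g_1'(\sigma D)$. Thus $G(\cdot;\mathbf p)$ is strongly convex, and $W(\mathbf p)$ minimizes it on $[a,b]$. For every $y\in X$, some point of $[a,b]$ is at least as close as $y$ to both $a$ and $b$. So $W(\mathbf p)$ minimizes it on $X$.

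Now let $G=G(\cdot;\mathbf p(x))$. Strong convexity and minimality give $G(Ux)\le G(x)-\frac12d(x,Ux)^2$. Using strong convexity once more, together with $\Phi\le G$ and $\Phi(x)=G(x)$, we obtain the asserted inequality.

Finally, $\Phi$ is bounded below because each $f=f_k$ is. Indeed, fix $x\in\operatorname{dom}f$. For all $y$ we have $f(x\#y)+\chi(\pi/4)\ge f(R_fx)$ and $f(y)\ge2f(x\#y)-f(x)$. □

We turn to the other patterns. We say that $W$ *reduces* to $W'$ if $W'$ is obtained by setting some variables of $W$ equal to each other. By repeating functions, every mapping $U$ obtained from $W'$ is then also obtained from $W$. Consider the following forms:

- **(A′)** $\sigma p_0\oplus(1-\sigma)p_1$ with $\sigma\ne1/2$;
- **(B′)** $\sigma p_0\oplus(1-\sigma)(\tau p_1\oplus(1-\tau)p_2)$ with $\tau\ne1/2$;
- **(C′)** $\sigma(p_0\#p_1)\oplus(1-\sigma)(p_2\#p_3)$ with $\sigma\ne1/2$.

**Lemma 4.** *A pattern not of type (A) reduces to (B) or (B′). A pattern other than $p_0\#p_1$ reduces to (A′). A pattern of none of the types (A), (B), (C) reduces to (B′) or (C′).*

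**Proof.** Any subexpression can be collapsed to a single variable. This proves the first claim.

Next, $\tau p\oplus(1-\tau)(\tau'p'\oplus(1-\tau')p'')$ becomes a two-point combination with weight $\tau$ if $p'=p''$, and with weight $\tau+(1-\tau)\tau'$ if $p=p'$. One of these weights differs from $1/2$. This proves the second claim.

For the third, consider the two arguments of the outermost operation. If one of them is neither a variable nor the midpoint of two variables, reduce it to (A′) and collapse the other one. This gives (B′). Otherwise the pattern is of type (A), (B), (C) or (C′). □

The next lemma allows us to prescribe values of a resolvent. In a spherical space, put

$$\kappa(c)=1+c^{-2},\qquad\nu(x,p)=\kappa(\langle x,p\rangle)\bigl(x-\langle x,p\rangle p\bigr).$$

**Lemma 5.** *Let $X$ be spherical and $\mu>0$. Let $(x_i,p_i,F_i)_{i\in I}$ be a nonempty family in $X\times X\times[-\mu/2,\mu/2]$ such that*

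$$F_j-F_i-\langle\nu(x_i,p_i),p_j\rangle-\mu(1-\langle p_i,p_j\rangle)\ge0\qquad(i,j\in I).\tag{3}$$

*Let $C$ be the closed convex hull of $\{p_i\}$.*

1. *There is $f$ with $R_fx_i=p_i$ for all $i$. It is semialgebraic if $I$ and the dimension are finite.*
2. *If all $F_i$ vanish, then $P_Cx_i=p_i$ for all $i$. If in addition $I$ is finite, then $P_C$ is constant near each $x_i$.*

**Proof.** Write $\nu_i=\nu(x_i,p_i)$. Let $f=+\infty$ outside $C$ and

$$f(y)=\sup_i\{F_i+\mu+\langle\nu_i-\mu p_i,y\rangle\}\qquad(y\in C).$$

By (3), $\langle\nu_i-\mu p_i,p_j\rangle\le F_j-F_i-\mu\le0$, so each of these linear functionals is nonpositive on $C$. A linear functional $l$ satisfies $l''=-l$ along unit speed geodesics. Hence $f$ is convex. It is lower semicontinuous, and (3) gives $f(p_i)=F_i$.

The function $1/c-c$ is convex for $c>0$, with derivative $-\kappa(c)$. With $\psi=\langle x_i,p_i\rangle$, we therefore have, for $y\in C$,

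$$\begin{aligned}f(y)+\chi(d(x_i,y))&\ge F_i+\langle\nu_i,y\rangle+\chi(d(x_i,p_i))-\kappa(\psi)(\langle x_i,y\rangle-\psi)\\&=F_i+\chi(d(x_i,p_i))+\kappa(\psi)\psi(1-\langle p_i,y\rangle).\end{aligned}$$

Thus $R_fx_i=p_i$.

For the second part, suppose that $\langle\nu(x,p_i),p_j\rangle\le0$ for all $j$. Then $\langle x,y\rangle\le\langle x,p_i\rangle\langle p_i,y\rangle\le\langle x,p_i\rangle$ for all $y\in C$, so $P_Cx=p_i$. When the $F_i$ vanish, the supposed inequalities hold at $x=x_i$, strictly if $p_j\ne p_i$. If $I$ is finite, they persist near $x_i$. □

The following lemma is where the restrictions on the weights are used. Let $o=(0,0,1)\in\mathbb S^2$. A dot denotes $\partial/\partial t$, and $\bar b$ denotes the mean of a periodic function $b$. The parameter $\delta\ge0$ is small, and all $O$-terms are uniform in $t$.

**Lemma 6.** *Let $W$ be of type (A′), (B′) or (C′). There are points $q_k\in\mathbb S^2\setminus\{o\}$, arbitrarily close to $o$, with $W(q_0,\dots,q_N)=o$, and smooth functions $Q_k(t,\delta)\in\mathbb S^2$, $F_k(t,\delta)\in\mathbb R$ and $b_k(t)\in\mathbb R$, of period $\pi/2$ in $t$, with the following properties. We have $Q_k(t,0)=q_k$ and $F_k(t,0)=0$, and $w=W(Q_0,\dots,Q_N)$ satisfies*

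$$\langle w,\dot Q_k\rangle-\frac{\dot F_k}{\kappa(\langle w,Q_k\rangle)}=\delta^2b_k(t)+O(\delta^3),\qquad\sum_kc_k\bar b_k=1.\tag{4}$$

*Here $c_k$ are the coefficients in (2) at $(q_k)$. For (B′) and (C′), all $F_k$ vanish identically.*

**Proof.** It suffices to obtain $\sum c_k\bar b_k\ne0$, since we can reverse $t$ and rescale $\delta$.

*Type (A′).* Let $\omega$ be a unit speed great circle with $\omega(0)=o$, and let $D>0$ be small. Put $r_0=\sigma-1$, $r_1=\sigma$, $\rho_k=r_k(D+\delta\cos4t)$, and

$$Q_k=\omega(\delta\sin4t+\rho_k),\qquad F_k=\chi(r_kD)-\chi(\rho_k)-\delta\chi'(r_kD)\sin4t.$$

Then $w=\omega(\delta\sin4t)$. Since $\chi'(r)=\kappa(\cos r)\sin r$,

$$\begin{aligned}\kappa(\cos\rho_k)\langle w,\dot Q_k\rangle-\dot F_k&=-4\delta\bigl(\chi'(\rho_k)-\chi'(r_kD)\bigr)\cos4t\\&=-4\delta^2r_k\chi''(r_kD)\cos^24t+O(\delta^3).\end{aligned}$$

With $\lambda(r)=r\chi''(r)/\chi'(r)$, this gives

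$$\sum_kc_k\bar b_k=\frac{2\sin\sigma D\,\sin(1-\sigma)D}{D\sin D}\bigl(\lambda((1-\sigma)D)-\lambda(\sigma D)\bigr).$$

From $\chi(r)=r^2+r^4/6+O(r^6)$ we get $\lambda(r)=1+\frac23r^2+O(r^4)$. As $\sigma\ne1/2$, the sum is nonzero for small $D$.

For the other two types, we choose indices $i\ne j$. We rotate $q_i$ and $q_j$ about the axis $\mathbb Ro$ through the angles $\delta\cos4t$ and $\delta\sin4t$, respectively, and keep the other points fixed. Let $\xi=o\times q_i$ and $\eta=o\times q_j$. Let $W_\xi$ and $W_\eta$ be the velocities of $W$ when only $q_i$, or only $q_j$, moves with velocity $\xi$, or $\eta$. Since $\langle o,\dot Q_k\rangle=0$ and

$$w=o+\delta(W_\xi\cos4t+W_\eta\sin4t)+O(\delta^2),$$

the expansion in (4) holds with $F_k=0$, and

$$\tfrac12\sum_kc_k\bar b_k=c_j\langle W_\xi,\eta\rangle-c_i\langle W_\eta,\xi\rangle.\tag{5}$$

*Type (B′).* Take three linearly independent points close to each other, and rotate them so that their combination is $o$. Since all $c_k$ are positive, $o$ and any two of the $q_k$ are linearly independent. Let $(i,j)=(0,1)$ and $l=d(q_1,q_2)$. Write

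$$v=\beta_1q_1+\beta_2q_2,\qquad\beta_1=\frac{\sin\tau l}{\sin l},\qquad\beta_2=\frac{\sin(1-\tau)l}{\sin l},\qquad o=c_0q_0+bv.$$

The vector $\xi$ is orthogonal to $q_0$ and $v$. Hence moving $q_0$ does not change $d(q_0,v)$ to first order, and $W_\xi=c_0\xi$.

Moving $q_1$ changes $l$ at a rate $l'\ne0$, because $\langle\eta,q_2\rangle\ne0$. Using $b\beta_1=c_1$ and $\beta_2\langle q_2,\xi\rangle=-\beta_1\langle q_1,\xi\rangle$, we find

$$\langle W_\eta,\xi\rangle=c_1\langle\eta,\xi\rangle+c_1l'\langle q_1,\xi\rangle\frac{d}{dl}\log\frac{\beta_1}{\beta_2}.$$

Thus (5) equals

$$-c_0c_1l'\langle q_1,\xi\rangle\bigl(\tau\cot\tau l-(1-\tau)\cot(1-\tau)l\bigr).$$

This is nonzero, since $\langle q_1,\xi\rangle\ne0$, $\tau\ne1/2$, and $r\cot r$ is strictly decreasing.

*Type (C′).* Choose the points so that $v_0=q_0\#q_1$ and $v_2=q_2\#q_3$ are distinct, $o=\sigma v_0\oplus(1-\sigma)v_2$, and no $q_k$ lies on the great circle $S$ through $v_0$ and $v_2$. Let $(i,j)=(0,2)$ and $D=d(v_0,v_2)$. Put

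$$a=\frac{\sin\sigma D}{\sin D},\quad b=\frac{\sin(1-\sigma)D}{\sin D},\quad\beta_0=\frac1{\|q_0+q_1\|},\quad\beta_2=\frac1{\|q_2+q_3\|},$$

so that $c_0=a\beta_0$ and $c_2=b\beta_2$. Let $T$ be a unit tangent of $S$ at $o$, and let $n$ be a unit normal of the plane of $S$. Write $\xi=\xi_nn+\xi_TT$ and $\eta=\eta_nn+\eta_TT$. Then $\xi_T\eta_T\ne0$, because $q_0,q_2\notin S$.

The velocity of $v_0$ is $\beta_0(\xi-\langle\xi,v_0\rangle v_0)$. Its component along $n$ is $\beta_0\xi_n$, and its component along $S$ is $\beta_0\xi_T\cos(1-\sigma)D$. The outer combination multiplies these by $a$ and $\sigma$, respectively. Treating $v_2$ in the same way, we get

$$W_\xi=\beta_0\bigl(a\xi_nn+\sigma\cos((1-\sigma)D)\,\xi_TT\bigr),\qquad W_\eta=\beta_2\bigl(b\eta_nn+(1-\sigma)\cos(\sigma D)\,\eta_TT\bigr).$$

Thus (5) equals

$$\frac{\beta_0\beta_2\xi_T\eta_T}{2\sin D}\bigl(\sigma\sin2(1-\sigma)D-(1-\sigma)\sin2\sigma D\bigr).$$

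This is nonzero, since $\sigma\ne1/2$ and $(\sin r)/r$ is strictly decreasing on $]0,\pi[$. □

We now carry these loops around a small circle in two additional dimensions. The curvature of the sphere will then give the inequality (3). Let $X$ be a cap with center $(o,0)$ in $\mathbb S^4\subset\mathbb R^3\times\mathbb C$. Put

$$\gamma(t)=\bigl(\sqrt{1-s^2}\,o,\ s\mathrm e^{\mathrm it}\bigr),\qquad J(u,\zeta)=(u,\mathrm i\zeta).$$

Let $L_t\colon\mathbb R^3\to\mathbb R^3\times\mathbb C$ be the linear isometry with $L_tu=(u,0)$ for $u\perp o$ and $L_to=\gamma(t)$. Fix $s>0$ and the data of Lemma 6 so that all points $\gamma(t)$ and $L_tq_k$ are interior to $X$. Put

$$\psi_k=\langle o,q_k\rangle\in\,]0,1[,\qquad\mu=\min_k(1-\psi_k^2),\qquad A_k=s^2\psi_k\bigl(\kappa(\psi_k)(1-\psi_k^2)-\mu\psi_k\bigr)>0.$$

From now on we omit $\delta$ from the arguments of functions.

**Lemma 7.** *There are curves $p_k(t)\in X$, smooth in $(t,\delta)$, such that $p_k(t+\pi/2)=Jp_k(t)$, $p_k(t)=L_tq_k$ for $\delta=0$, and the following holds. Put $y(t)=W(p_0(t),\dots,p_N(t))$ and*

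$$\begin{aligned}\Theta_k(x,t)&=\langle x,\dot p_k(t)\rangle-\dot F_k(t)/\kappa(\langle x,p_k(t)\rangle),\\ \Delta_k(x,t,t')&=F_k(t')-F_k(t)-\langle\nu(x,p_k(t)),p_k(t')\rangle-\mu\bigl(1-\langle p_k(t),p_k(t')\rangle\bigr).\end{aligned}$$

1. *We have $\Theta_k(y(t),t)=\delta^2\psi_k+O(\delta^3)$.*
2. *There is $c>0$ such that $\Delta_k(x,t,t')>0$ whenever $\delta\le c$, $d(x,\gamma(t))\le c$, $0<|t'-t|\le\pi$ and $|\Theta_k(x,t)|\le c|t'-t|$.*

**Proof.** Note that $\dot\gamma$ is orthogonal to the range of $L_t$, that $\dot L_tq=\langle q,o\rangle\dot\gamma$, and that $\|\dot\gamma\|^2=-\langle\gamma,\ddot\gamma\rangle=s^2$. Choose $\pi/2$-periodic functions $\beta_k$ with $(1-\psi_k^2)\dot\beta_k=\bar b_k-b_k$, and put

$$v_k=\beta_k(\gamma-\psi_kL_tq_k)+s^{-2}\bar b_k\dot\gamma.$$

Then $v_k\perp L_tq_k$, $\langle v_k,\dot\gamma\rangle=\bar b_k$ and $\langle\gamma,\dot v_k\rangle=-b_k$.

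Let $p_k$ be the normalization of $L_tQ_k+\delta^2v_k$. It has the required symmetry, and $p_k=L_tQ_k+\delta^2v_k+O(\delta^3)$, also after differentiation in $t$. By (2), $y=L_tw+\delta^2v+O(\delta^3)$, where $v-\sum c_kv_k$ lies in the range of $L_t$. Hence $\langle v,\dot\gamma\rangle=\sum c_k\bar b_k=1$, and

$$\begin{aligned}\langle y,\dot p_k\rangle&=\langle w,\dot Q_k\rangle+\delta^2\bigl(\psi_k\langle v,\dot\gamma\rangle+\langle\gamma,\dot v_k\rangle\bigr)+O(\delta^3)\\&=\langle w,\dot Q_k\rangle+\delta^2(\psi_k-b_k)+O(\delta^3).\end{aligned}$$

Since $\dot F_k=O(\delta)$ and $\langle y,p_k\rangle=\langle w,Q_k\rangle+O(\delta^2)$, the first claim follows from (4).

For $\delta=0$ and $x=\gamma(t)$, we have $p_k(t')=p_k(t)+\psi_k(\gamma(t')-\gamma(t))$, and substitution gives $\Delta_k=A_k(1-\cos(t'-t))$. In general, $\Delta_k$ vanishes at $t'=t$, and its $t'$-derivative there is $-\kappa(\langle x,p_k(t)\rangle)\Theta_k(x,t)$. By Taylor's formula,

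$$\Delta_k=A_k(1-\cos(t'-t))+O\bigl(|\Theta_k(x,t)|\,|t'-t|\bigr)+O\bigl((\delta+d(x,\gamma(t)))(t'-t)^2\bigr).$$

The second claim follows, because $1-\cos r\ge2r^2/\pi^2$ for $|r|\le\pi$. □

The last lemma of this section gives a criterion for divergence. Let $\Gamma\subset X$ be nonempty and compact, and let $r>0$. We call $\mathcal T=\{x\in X:d(x,\Gamma)\le r\}$ a *trap* for $U$ if, for every $x\in\mathcal T$, we have $Ux\ne x$ and there is $z\in\Gamma$ with $d(x,z)\le r$ and $d(Ux,z)\le r/2$.

**Lemma 8.** *Let $X$ be compact and admissible, let $\mathcal T$ be a trap for $U$, and let $x_1\in\mathcal T$.*

1. *Every Mann sequence satisfies $\inf_nd(x_n,Ux_n)>0$. It diverges if $\sum(1-\alpha_n)=\infty$.*
2. *Every Halpern sequence with $\sup\alpha_n\le r/\pi$ satisfies $\inf_nd(x_n,Ux_n)>0$. It diverges if $\alpha_n\to0$.*

**Proof.** Both sequences stay in $\mathcal T$. For the first, this follows from the convexity of balls. For the second, it follows from $d(x_{n+1},Ux_n)\le r/2$. The continuous function $d(x,Ux)$ has a positive minimum on $\mathcal T$.

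Suppose that $x_n\to z$, so that $Uz\ne z$. For a Halpern sequence, $\alpha_n\to0$ gives $z=Uz$, a contradiction. For a Mann sequence and large $n$,

$$d(x_{n+1},Uz)\le\alpha_nd(x_n,Uz)+(1-\alpha_n)d(Ux_n,Uz)\le d(x_n,Uz)-\tfrac12(1-\alpha_n)d(z,Uz),$$

which forces $\sum(1-\alpha_n)<\infty$. □

## 4. Iterative Schemes without a Common Minimizer

We begin with the positive result.

**Theorem 1.** *In each of (S1)–(S3), every Mann sequence satisfies*

$$\sum_{n=1}^\infty(1-\alpha_n)d(x_n,Ux_n)^2<\infty.$$

*Suppose in addition that $X$ is a spherical space in a finite-dimensional sphere, the $f_k$ are semialgebraic, and $\sum(1-\alpha_n)=\infty$. Then $\{x_n\}$ has finite length and converges to a fixed point of $U$.*

**Proof.** The first claim follows by summing the inequality of Lemma 3.

For the second, $X$ is compact, so it lies in the interior of an admissible polytope $X'$. Extend the $f_k$ by $+\infty$, and define $G$ and $\Phi$ on $X'$ as in Lemma 3. This does not change $U$ on $X$.

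In (S1), $\Phi$ is continuous and semialgebraic. In (S2) and (S3), it is obtained from the continuous semialgebraic functions $\max_{p\in\operatorname{dom}f_k}\langle\cdot,p\rangle$ by sums and by composition with $\log$ and $g\circ\arccos$. These two functions are piecewise analytic on the relevant compact intervals, since $g$ is even and analytic near $0$. So $\Phi$ is subanalytic in all cases.

The difference $\Phi(x')-\Phi(x)$ lies between the values of $G(x';\mathbf p)-G(x;\mathbf p)$ at $\mathbf p=\mathbf p(x')$ and at $\mathbf p=\mathbf p(x)$. As $\mathbf p(\cdot)$ is continuous, $\Phi$ is $C^1$ in the interior of $X'$, with $\nabla\Phi(x)=\nabla_yG(x;\mathbf p(x))$. The gradient $\nabla_yG(\cdot;\mathbf p)$ is Lipschitz, uniformly in $\mathbf p$. For $x\in X$ and $\mathbf p=\mathbf p(x)$, it vanishes at the minimizer $Ux$. Hence $\|\nabla\Phi(x)\|\le K_1d(x,Ux)$ on $X$ for some $K_1$.

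Let $z$ be a cluster point of $\{x_n\}$. Then $E_n=\Phi(x_n)-\Phi(z)$ decreases to $0$. Let $B$ be a ball about $z$ on which Lemma 2 holds. If $x_n\in B$ and $E_n>0$, then

$$E_n^{1-\theta}-E_{n+1}^{1-\theta}\ge(1-\theta)\frac{E_n-E_{n+1}}{E_n^\theta}\ge\frac{1-\theta}{2KK_1}(1-\alpha_n)d(x_n,Ux_n)=\frac{1-\theta}{2KK_1}d(x_n,x_{n+1}).$$

If $E_n=0$, the sequence is constant from $n$ on. Start from an index at which $d(x_n,z)$ and $E_n$ are small enough. By induction, the sequence stays in $B$ and has finite length. Thus $x_n\to z$ and $\sum(1-\alpha_n)d(x_n,Ux_n)<\infty$, which gives $Uz=z$. □

The next theorem shows that, in the other spherical cases, the choice of the Mann coefficients cannot restore convergence.

**Theorem 2.** *Let $W$ be a pattern other than $p_0\#p_1$, and let $X$ be any cap in $\mathbb S^4$. Then there are $f_0,\dots,f_N$ for which $U$ has a trap. In particular, the conclusions of Lemma 8 hold for a nonempty open set of initial points.*

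*If $W$ is of none of the types (A), (B), (C), the $f_k$ can be taken to be indicator functions of polytopes. The trap then persists when these are replaced by sufficiently close closed convex subsets of $X$.*

**Proof.** By Lemma 4, we may work in the setting of Lemma 7, using (B′) or (C′) for the second statement. Let $\Gamma=\gamma(\mathbb R)$, and fix $r\le c/2$ so small that $|\zeta|\ge s/2$ for all $x=(u,\zeta)\in\mathcal T$. For such $x$, put $t(x)=\arg\zeta$. Then $\gamma(t(x))$ is the point of $\Gamma$ nearest to $x$.

For $\delta=0$ we have $\Theta_k(x,t)=\psi_ks|\zeta|\sin(t(x)-t)$. So, for small $\delta>0$, the function $\Theta_k(x,\cdot)$ has a zero $t_k(x)=t(x)+O(\delta)$, uniformly in $x\in\mathcal T$. By Lemma 7(2), for each $k$ the family

$$\bigl(x,\ p_k(t_k(x)),\ F_k(t_k(x))\bigr)_{x\in\mathcal T}$$

satisfies the hypotheses of Lemma 5. We obtain $f_k$ with $R_{f_k}x=p_k(t_k(x))$ on $\mathcal T$. For (B′) and (C′) we can take indicator functions. It follows that $d(Ux,\gamma(t(x)))=O(\delta)$, which is at most $r/4$ for small $\delta$.

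Suppose that $Ux=x$ for some $x\in\mathcal T$. Put $t=t_0(x)$ and $\tau_k=t_k(x)-t$, so that $\tau_0=0$ and $|\tau|=\max_k|\tau_k|=O(\delta)$. Then

$$\Theta_k\bigl(W(p_0(t+\tau_0),\dots,p_N(t+\tau_N)),\ t+\tau_k\bigr)=0.\tag{6}$$

The left side is smooth in $(t,\tau,\delta)$. At $\tau=0$ it is $\delta^2\psi_k+O(\delta^3)$.

At $\delta=0$, the inner products of the points $L_{t+\tau_j}q_j$ differ from those of the $q_j$ by $O(|\tau|^2)$. By (2), their combination is $\gamma(t)+\bar\tau\dot\gamma(t)+O(|\tau|^2)$, where $\bar\tau=\sum_jc_j\psi_j\tau_j$. So at $\delta=0$ the left side of (6) is $\psi_ks^2(\bar\tau-\tau_k)+O(|\tau|^2)$. Altogether, (6) gives

$$\delta^2+s^2(\bar\tau-\tau_k)=O(\delta^3+\delta|\tau|)\qquad(k=0,\dots,N).$$

Subtracting the equation for $k=0$ from the others yields $|\tau|=O(\delta^3)$. Then $\delta^2=O(\delta^3)$, which is false for small $\delta>0$. Hence $\mathcal T$ is a trap.

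In the case of projections, a small change of the sets changes $U$ by a uniformly small amount. Both $\min_{\mathcal T}d(x,Ux)>0$ and $d(Ux,\gamma(t(x)))\le r/2$ survive such a change. In particular, we may replace the sets by nearby polytopes. □

For a constant coefficient $\alpha$, write $Mx=\alpha x\oplus(1-\alpha)Ux$. The dynamics of $M$ can be prescribed in the following sense.

**Theorem 3.** *Let $W$ be a pattern other than $p_0\#p_1$, and let $\alpha\in[0,1[$. Let $Z$ be a nonempty bounded subset of a real Hilbert space $H$, and let $\varphi\colon Z\to Z$ satisfy*

$$L^{-1}\|z-z'\|\le\|\varphi z-\varphi z'\|\le L\|z-z'\|\qquad(z,z'\in Z)$$

*for some $L\ge1$. Let $X$ be any cap in the unit sphere of $\mathbb R^5\times H\times H$. Then there are $f_0,\dots,f_N$, an integer $m\ge1$ and a bi-Lipschitz embedding $\iota\colon Z\to X$ such that*

$$M^{4m}\circ\iota=\iota\circ\varphi,$$

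*and $\iota(Z)$ contains no fixed point of $M$. For $H=\{0\}$, this gives a nonconstant periodic orbit in $\mathbb S^4$ with semialgebraic $f_k$.*

*If $W$ is of none of the types (A), (B), (C), the $f_k$ can be taken to be indicator functions of closed convex sets. These sets are compact if $Z$ is compact. For $H=\{0\}$, they are polytopes and the periodic orbit is attracting.*

**Proof.** Again we work in the setting of Lemma 7, with a cap $X_0\subset\mathbb S^4$ of the same radius as $X$. For large $m$, put

$$h=\frac\pi{2m},\qquad\delta^2=\frac{s^2h}{1-\alpha}.$$

*Step 1: a periodic sequence.* The map $M_jx=\alpha x\oplus(1-\alpha)y(jh)$ is a contraction of $X_0$ with constant $\sin(\alpha\pi/2)<1$. Indeed, at distance $r<\pi/2$ from $y(jh)$, its derivative has the singular values $\alpha$ and $\sin\alpha r/\sin r$. Let $x_0$ be the fixed point of $J^{-1}M_{m-1}\cdots M_0$, and put $x_{j+1}=M_jx_j$. By symmetry, $x_{j+m}=Jx_j$.

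The $4m$-periodic sequence $\tilde x_j=y(jh-h/(1-\alpha))$ satisfies $d(M_j\tilde x_j,\tilde x_{j+1})=O(h^2)$. By the contraction property, $\max_jd(x_j,\tilde x_j)=O(h^2)$. Thus

$$x_j=y(jh)-\frac h{1-\alpha}\dot y(jh)+O(h^2).$$

Since $\langle\dot y,\dot p_k\rangle=s^2\psi_k+O(\delta)$ and $\dot F_k=O(\delta)$, Lemma 7(1) gives

$$\Theta_k(x_j,jh)=\delta^2\psi_k-\frac{h}{1-\alpha}s^2\psi_k+O(\delta^3)=O(h^{3/2}).$$

For large $m$, its absolute value is at most $ch$. By Lemma 7(2),

$$\Delta_k(x_j,jh,j'h)>0\qquad(j\not\equiv j'\bmod4m).\tag{7}$$

*Step 2: inserting $\varphi$.* Let $\vartheta$ be the argument of the complex coordinate of $x_0$. For $v=(u,\zeta)\in\mathbb R^3\times\mathbb C$, define real numbers $v^1,v^2$ by $\mathrm e^{-\mathrm i\vartheta}\zeta=v^1+\mathrm iv^2$. Then $x_0^1>0$ and $x_0^2=x_m^1=0$.

For $z\in Z$, let $\hat z$ be the normalization of $(1,\varepsilon z)\in\mathbb R\times H$. For small $\varepsilon>0$,

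$$\tfrac\varepsilon2\|z-z'\|\le\|\hat z-\hat z'\|\le\varepsilon\|z-z'\|.$$

Put $b_z=\widehat{\varphi z}$. Put $a_{j,z}=\hat z$ for $0\le j<m$, and $a_{j,z}=\widehat{\varphi z}$ for $m\le j\le4m$. Then

$$\Lambda_{j,z}v=(u,\ v^1a_{j,z},\ v^2b_z)$$

is a linear isometry into $\mathbb R^3\times(\mathbb R\times H)^2\cong\mathbb R^5\times H\times H$. We may assume that $X$ has center $(o,0,0)$, so that $\Lambda_{j,z}X_0\subset X$.

We claim that, for each $k$, the family

$$\bigl(\Lambda_{j,z}x_j,\ \Lambda_{j,z}p_k(jh),\ F_k(jh)\bigr),\qquad0\le j<4m,\quad z\in Z,$$

satisfies (3).

First take two members with indices $(j,z)$ and $(j,z')$, where $z\ne z'$. Put $p=p_k(jh)$ and $\nu=\nu(x_j,p)$. The left side of (3) equals

$$\tfrac12B_1\|a_{j,z}-a_{j,z'}\|^2+\tfrac12B_2\|b_z-b_{z'}\|^2,\qquad B_i=(\nu^i-\mu p^i)p^i.$$

Here $B_1=A_k\cos^2(jh-\vartheta)+O(\delta)$ and $B_2=A_k\sin^2(jh-\vartheta)+O(\delta)$. The ratio of the two norms lies between $1/(2L)$ and $2L$. So the expression is nonnegative for all large $m$, independently of $\varepsilon$. Fix such an $m$, for which also (7) and $|F_k|\le\mu/2$ hold.

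As $\varepsilon\to0$, the maps $\Lambda_{j,z}$ converge to one and the same isometry, uniformly in $j$ and $z$. Hence, for small $\varepsilon$, the finitely many strict inequalities (7) imply (3) for members with $j\ne j'$. This proves the claim.

*Step 3: the conjugacy.* Lemma 5 provides $f_k$ such that $U\Lambda_{j,z}x_j=\Lambda_{j,z}y(jh)$. Therefore

$$M\Lambda_{j,z}x_j=\Lambda_{j,z}x_{j+1}=\Lambda_{j+1,z}x_{j+1}\qquad(0\le j<4m),$$

where for $j+1=m$ we used $x_m^1=0$. Let $u_0$ be the $\mathbb R^3$-component of $x_0$, and put

$$\iota(z)=\Lambda_{0,z}x_0=(u_0,\ x_0^1\hat z,\ 0).$$

This is a bi-Lipschitz embedding, and $M^{4m}\iota(z)=\Lambda_{4m,z}x_0=\iota(\varphi z)$. Moreover, $M^m\iota(z)=(u_0,0,x_0^1b_z)\ne\iota(z)$.

The statements on the form of the $f_k$ follow from Lemma 5 and the compactness of the closed convex hull of a compact set. If $H=\{0\}$ and the $f_k$ are indicator functions, Lemma 5(2) shows that $M$ coincides with the contraction $M_j$ near $x_j$. So the orbit is attracting. □

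The classification for resolvents follows.

**Theorem 4.** *Let $W$ be a pattern and let $\alpha_n=\alpha\in[0,1[$. The following are equivalent:*

- *(a) $W=p_0\#p_1$;*
- *(b) for every admissible space and all $f_k$, every Mann sequence is asymptotically regular;*
- *(c) the same holds for every spherical space;*
- *(d) for every finite-dimensional cap and all semialgebraic $f_k$, every Mann sequence converges.*

**Proof.** Theorem 1 shows that (a) implies the other conditions. If (a) fails, the periodic orbit of Theorem 3 contradicts each of them. □

## 5. Applications to the Inconsistent Image Recovery Problem

In this section, $U=W(P_{C_0},\dots,P_{C_N})$, where the $C_k$ are nonempty closed convex sets whose intersection may be empty.

**Theorem 5.** *Let $W$ be a pattern and let $\alpha_n=\alpha\in[0,1[$. The following are equivalent:*

- *(a) $W$ is of type (A), (B) or (C);*
- *(b) for every spherical space and all $C_k$, every Mann sequence is asymptotically regular;*
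- *(c) for every finite-dimensional spherical space and all semialgebraic $C_k$, every Mann sequence converges;*
- *(d) there is a cap in $\mathbb S^4$ in which no choice of polytopes $C_k$ gives $M$ a nonconstant attracting periodic orbit.*

**Proof.** By Theorem 1, (a) implies (b) and (c). Each of these implies (d), and (d) implies (a) by Theorem 3. □

For the bracketing (1), condition (a) says that $N=1$, or that $N=2$ and $\sigma^1=1/2$. For example, four sets can be given equal weights either by (1) with $(\sigma^0,\sigma^1,\sigma^2)=(\frac14,\frac13,\frac12)$ or by (C). The two methods coincide in a Hilbert space. For polytopes in a cap of $\mathbb S^4$, the second always converges and the first can cycle. For five or more sets, every pattern can cycle.

Theorem 3 also gives a single family of sets that contains all compact invertible dynamics.

**Corollary 1.** *Let $W$ be of none of the types (A), (B), (C), let $\alpha\in[0,1[$, and let $X$ be a cap in the unit sphere of $\ell^2$. There are compact convex sets $C_k\subset X$ and $n\ge1$ such that every homeomorphism of a compact metric space is topologically conjugate to the restriction of $M^n$ to a compact invariant set.*

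**Proof.** Let $Q=\prod_{i\ge1}[0,2^{-i}]\subset\ell^2$ and

$$Z=\{(2^{-|j|}z_j)_{j\in\mathbb Z}:z_j\in Q\}\subset\ell^2(\mathbb Z;\ell^2).$$

The set $Z$ is compact, and the shift $(z_j)\mapsto(z_{j+1})$ satisfies the hypothesis of Theorem 3 with $L=2$. Every compact metric space $Y$ embeds in $Q$. For a homeomorphism $S$ of $Y\subset Q$, the map $y\mapsto(2^{-|j|}S^jy)_j$ conjugates $S$ to a restriction of the shift. □

The forms (B) and (C) depend on the roundness of the sphere, as the last theorem shows.

**Theorem 6.** *Let $W$ be a pattern and let $\alpha_n=\alpha\in[0,1[$. Then $W$ is of type (A) if and only if, for every admissible space and all $C_k$, every Mann sequence is asymptotically regular.*

**Proof.** For type (A), apply Theorem 1. For the converse, by Lemma 4, Theorem 2 and Lemma 8, it suffices to construct a trap for type (B) in some compact admissible space.

Give $\mathbb{CP}^2$ the metric $d([x],[y])=2\arccos|\langle x,y\rangle|$, where $x,y$ are unit vectors and the Hermitian product is linear in the first variable. The sectional curvatures lie in $[1/4,1]$. Hence a small closed ball $X$ about $[1,0,0]$ is admissible [13, Theorem II.1A.6]. If $\langle x,y\rangle>0$, the geodesic from $[x]$ to $[y]$ is the image of the spherical arc from $x$ to $y$. So (2) holds for unit representatives, with complex coefficients that depend smoothly on their Hermitian products.

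For small $\theta>0$, consider the following vectors of $\mathbb C^2$:

$$q_0=(\cos\theta,\mathrm i\sin\theta),\quad q_1=(\cos\theta,\sin\theta),\quad q_2=(\cos\theta,-\sin\theta),\quad q=(\cos\sigma\theta,\mathrm i\sin\sigma\theta).$$

Then $W([q_0,0],[q_1,0],[q_2,0])=[q,0]$, and $q=\sum c_kq_k$ with $c_k>0$. The numbers $\psi_k=\langle q_k,q\rangle$ satisfy

$$0<|\psi_k|<1,\qquad\sum_kc_k\psi_k=1,\qquad\psi_1\notin\mathbb R.$$

Choose $\rho,\beta>0$ with $(1+\beta)\max_k|\psi_k|\le1-\rho$ and $8\beta c_1\le\rho$. Put $\lambda_0=\lambda_2=1$ and $\lambda_1=1+\beta$. For small $\varepsilon>0$, let

$$C_k=\{[q_k,\zeta']:|\zeta'|\le\varepsilon\lambda_k|\psi_k|\},\qquad\Gamma=\{[q,\varepsilon\mathrm e^{\mathrm it}]:t\in\mathbb R\},\qquad r=\rho\varepsilon.$$

Each $C_k$ is a small disc in a totally geodesic projective line, so it is convex.

Every $x\in\mathcal T$ has a unique normal form $[v,\zeta]$ with $\|v\|=1$ and $\langle v,q\rangle>0$. Here $v=q+O(\varepsilon)$. The distance from $x$ to the line $\{\zeta=0\}$ is $2\arctan|\zeta|$, so $|\zeta|\ge(1-\rho)\varepsilon$ for small $\varepsilon$. With $t=\arg\zeta$, the point of $\Gamma$ nearest to $x$ is $[q,\varepsilon\mathrm e^{\mathrm it}]$.

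The projection $P_{C_k}x=[q_k,\zeta']$ maximizes

$$\frac{|\langle q_k,v\rangle+\zeta'\bar\zeta|}{\sqrt{1+|\zeta'|^2}}.$$

The optimal argument of $\zeta'$ is $t+\arg\langle q_k,v\rangle$. With this argument, the expression increases with $|\zeta'|$ up to $|\zeta|/|\langle q_k,v\rangle|$, which is at least $\varepsilon\lambda_k|\psi_k|$. Hence the maximum is attained on the boundary of the disc, and $\zeta'=\varepsilon\lambda_k\psi_k\mathrm e^{\mathrm it}+O(\varepsilon^2)$.

The Hermitian products of the three vectors $(q_k,\zeta')$ differ from those of the $q_k$ by $O(\varepsilon^2)$. Therefore, uniformly on $\mathcal T$,

$$Ux=\bigl[\bigl(q,\ \varepsilon\mathrm e^{\mathrm it}(1+\beta c_1\psi_1)\bigr)+O(\varepsilon^2)\bigr].$$

Its distance from $[q,\varepsilon\mathrm e^{\mathrm it}]$ is at most $2\varepsilon\beta c_1+O(\varepsilon^2)\le r/2$. In normal form, its last coordinate has argument $t+\arg(1+\beta c_1\psi_1)+O(\varepsilon)$. Since $\psi_1\notin\mathbb R$, we have $Ux\ne x$ for small $\varepsilon$. Thus $\mathcal T$ is a trap. □

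## 6. Conclusions

When the functions have no common minimizer, the bracketing and the weights decide whether Mann's scheme is always asymptotically regular on admissible spaces. For resolvents, only the midpoint of two operators has this property. For projections, exactly the combinations of two have it, and on spheres the forms (B) and (C) are added. In each of these cases the combination minimizes a function of the distances to the combined points, which gives a Lyapunov function. In all other spherical cases, a small periodic deformation of the points produces a drift, which leads to traps, cycles and arbitrary bi-Lipschitz dynamics.

In the positive cases, we proved convergence of the whole sequence only for semialgebraic data on finite-dimensional spheres. Our spherical counterexamples need dimension at least four, and we have not decided what happens in $\mathbb S^2$ and $\mathbb S^3$.
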